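\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{High excursion probabilities for Gaussian fields with tame correlations.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} We consider Gaussian fields whose standardized version is bounded and whose parameter set and correlation function are tame, that is, semialgebraic or, more generally, defined by means of restricted analytic functions and real powers. Neither local homogeneity nor a doubling property is assumed. For unit variance we prove that the probability of an excursion above a high level $u$ is always equivalent to $Cu^{a_0}(\log u)^{a_1}(\log\log u)^{a_2}\cdots\Psi(u)$, with finitely many factors, where $\Psi$ is the standard Gaussian tail. The same is proved for standard deviations with $1-\sigma\sim cf^{\beta}$, $f$ tame, for all $\beta$ outside a finite set. Any number of iterated logarithms can occur.

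\medskip

\textbf{Keywords:} Gaussian field; large excursion; exact asymptotics; o-minimal structure; hypercontractivity; iterated logarithm.

\section{Introduction.}

This work continues the line of \cite{KHP}, \cite{KP} and \cite{P}, where exact asymptotics of large excursion probabilities were sought under weak assumptions on the variance. In \cite{P} the variance is maximal on a smooth submanifold, and the answer is assembled from the three cases of \cite{PP}: the stationary like, the transition and the Talagrand case. This requires structural assumptions. The correlation has to be locally homogeneous, with the same scaling at all points, and the sets on which the three cases occur have to be smooth.

Assumptions of this kind go back to Pickands \cite{Pic} and run through the subject, see \cite{book} and the recent survey \cite{DHR}. Departures from them have been treated one at a time. For example, a product term in the variance gives a factor $\log u$, \cite{Nov}. For general fields there are entropy bounds, \cite{AS}, \cite{Tal}, and a reduction to the Laplace transform of the supremum, \cite{Lif}. These do not determine the form of the asymptotics.

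Here we ask whether a field given by a formula must have an exact asymptotics, and what it can look like. The main obstacle is that the canonical metric need not be doubling: a ball of radius $1/u$ may contain a power of $u$ of well separated points. This happens already for $B(t)-B(s)$ near the diagonal, where $B$ is a Brownian motion. On such a ball there is no local limit field, and the double sum exceeds the single one.

\subsection{General setting.}

We call a set or a function \emph{tame} if it is definable in $\R_{\rm an}^{\R}$. This means that the set, or the graph of the function, is obtained by finitely many Boolean operations and projections from inequalities involving polynomials, analytic functions restricted to compact cubes, and real powers. If the exponential function is allowed as well, we say \emph{definable}; this is the structure $\R_{\rm an,exp}$.

Let $X(t)=\sigma(t)X_0(t)$, $t\in T\subset\R^n$, where $X_0$ is a zero mean Gaussian field with unit variance. Put $d(s,t)=(\E(X_0(s)-X_0(t))^2)^{1/2}$.

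\begin{condition}\label{C1}
The set $T$ and the correlation function of $X_0$ are tame, and $(T,d)$ is totally bounded.
\end{condition}

Total boundedness is necessary for $X_0$ to be bounded. It holds if $T$ is compact and the correlation is continuous. We shall see that Condition \ref{C1} gives a $d$-uniformly continuous version of $X_0$, and we use this version.

\begin{condition}\label{C2}
We have $0<\sigma\le1$. For some tame $f\ge0$ with $\inf f=0$ and some $c,\beta>0$,
\[
1-\sigma(t)=(c+o(1))f(t)^{\beta}\quad\text{as }f(t)\to0,
\]
and $\sup_{f\ge y}\sigma<1$ for every $y>0$.
\end{condition}

Unit variance corresponds to $f\equiv0$. Put $T_y=\{f\le y\}$. Call a finite set $D\subset T$ \emph{$u$-sparse} if
\[
\sum_{s\in D,\ s\ne t}e^{-u^2d(s,t)^2/8}\le\frac12\quad\text{for all }t\in D.
\]
Let $S(A,u)$ be the largest cardinality of a $u$-sparse subset of $A$. It increases in both arguments. Call $\beta$ \emph{regular} if for some $C,p$, all large $u$ and all $x\ge1$,
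\begin{equation}\label{reg}
S(T_{xy},xu)\le Cx^pS(T_y,u),\quad\text{where }y=u^{-2/\beta}.
\end{equation}
We write $\Phi=1-\Psi$ for the standard Gaussian distribution function and $\log_j$ for the $j$th iterate of the logarithm.

\begin{theorem}\label{main}
Let Conditions \ref{C1} and \ref{C2} hold.

(i) For given $X_0$ and $f$, all but finitely many $\beta>0$ are regular. If $f\equiv0$, all $\beta$ are regular.

(ii) If $\beta$ is regular, there are an integer $k\ge0$, reals $a_0,\dots,a_k$ and $C\in(0,\infty)$ such that, as $u\to\infty$,
\begin{equation}\label{asym}
\Prob\Big(\sup_{T}X>u\Big)=Cu^{a_0}\prod_{j=1}^k(\log_ju)^{a_j}\,\Psi(u)(1+o(1)).
\end{equation}
The factor in front of $\Psi(u)$ has the order of $S(T_y,u)$, $y=u^{-2/\beta}$. In particular, the exponents do not depend on $c$.
\end{theorem}

We do not evaluate $C$ in closed form, and we do not obtain exact asymptotics for the exceptional values of $\beta$. Such values exist, see Remark \ref{exc}.

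\subsection{Examples. $\chi^2$ fields. Iterated logarithms.}

\textbf{Example. $\chi^2$ fields.} Let $\mathbf X(t)$ be a zero mean Gaussian vector field on a compact tame set, with continuous tame covariances and with unit covariance matrix at every point. The components may have different roughness and arbitrary cross-correlations. By duality, $\sup|\mathbf X|$ is the supremum of a unit variance field on a cylinder. Hence (\ref{asym}) holds for it.

\textbf{Example. Scan statistics.} Let $B_H$ be a fractional Brownian motion, and let $c_j,\tau_j$ be continuous tame functions on a compact tame set. If the variance of $\sum_jc_j(t)B_H(\tau_j(t))$ does not vanish, then (\ref{asym}) holds for the standardized sum, even if the points $\tau_j(t)$ collide.

The next result shows that (\ref{asym}) cannot be shortened.

\begin{theorem}\label{ex}
For any $k\ge1$ and $b_1,\dots,b_k>0$ there is a unit variance field satisfying Condition \ref{C1} for which (\ref{asym}) holds with $a_j=-b_j$, $1\le j\le k$. It is semialgebraic if the $b_j$ are rational.
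\end{theorem}

\subsection{Tools. O-minimality.}

The idea of the proof is the following. In the metric $ud$ there is a critical density, $e^{r^2/4}$ points within distance $r$, as in the random energy model \cite{Der}. Denser clusters can be removed at a negligible cost. Below the critical density, distant points do not compete, and the probability is a sum of local terms. A change of the level by a factor $1+\eps$ bridges the gap between these two statements. The resulting sum is approximately definable, and so it cannot oscillate.

We use Gaussian concentration and the inequalities of Dudley, Sudakov and Ehrhard, see \cite{LifB}. Both structures above are o-minimal, \cite{Mil}, \cite{DMM}, and we use cell decomposition and its consequences freely, \cite{vdD}. In particular, a definable function of $u$ has a limit in $[-\infty,\infty]$ as $u\to\infty$, and a tame one is eventually zero or equivalent to $Cu^a$. We need four more facts.

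\textbf{(T1)} \emph{Preparation}, \cite[Theorem 2.1]{DS}. For finitely many tame functions $F_i(x,z)$, $z\in\R$, the space is covered by finitely many tame pieces, on each of which
\[
F_i=A_i(x)|z-\theta(x)|^{p_i}U_i(x,z),\qquad|U_i-1|<1/2,\qquad z\ne\theta(x),
\]
with tame $A_i,\theta$ and real $p_i$.

Up to sets with finite $z$-fibres, the pieces can be taken disjoint and of the form $\phi(x)<\pm(z-\theta(x))<\psi(x)$, with $0\le2\phi\le\psi\le\infty$. Indeed, where $\psi<2\phi$ we can move the centre $\theta$ to an end point and take $p_i=0$. The $U_i$ stay bounded away from $0$ and $\infty$.

\textbf{(T2)} $\R_{\rm an,exp}$ eliminates quantifiers in the language with $\exp$ and $\log$, and every definable function is piecewise given by terms of this language, \cite{DMM}.

\textbf{(T3)} Let $F(u)$ be definable. For all large $k$ and all reals $c_j$, the function $|F-\sum_{j\le k}c_j\log_ju|$ is eventually either bounded or greater than a positive power of $\log_ku$. This follows from the embedding of definable germs into logarithmic-exponential series, \cite{DMM2}, since each series is a purely exponential series in some $\log_ku$.

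\textbf{(T4)} A definable family of functions is a VC-subgraph class, \cite[Chapter 5]{vdD}. Hence, for any probability measure $\nu$, its members that are bounded by $1$ on the support of $\nu$ split into at most $C\eta^{-C}$ classes of $L^2(\nu)$-diameter at most $\eta\in(0,1)$, \cite[Theorem 2.6.7]{VW}.

The letter $C$ denotes constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\section{Tame integrals and measures.}

Integrals in this section are assumed finite. We integrate one variable at a time and ignore the null sets on which an intermediate integral diverges. For subanalytic volumes, an exact formula of the type given in the next lemma is proved in \cite{CLR}.

\begin{lemma}\label{order}
Let $V(x,r)=\int F(x,r,z)\,dz$, $r>0$, where $F\ge0$ is tame. Then $V$ is comparable with a finite sum $\sum_jg_j\prod_i\log h_{ij}$, with tame $g_j\ge0$ and $h_{ij}\ge2$. Moreover, there are tame $r_1(x),\dots,r_J(x)\ge0$ such that
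\begin{equation}\label{jump}
V(x,r')\le C(r'/r)^CV(x,r)
\end{equation}
whenever $r\le r'$ and $(r/2,2r')$ contains no $r_i(x)$. In particular, for all $x,r$,
\begin{equation}\label{good}
V(x,5\varrho)\le CV(x,\varrho)\quad\text{for some }\varrho\in\{r,20r,\dots,20^Jr\}.
\end{equation}
\end{lemma}

\textbf{Proof.} We show that one integration preserves such sums. Prepare all $g_j,h_{ij}$ and put $w=\log|z-\theta|$. On a piece, a term becomes comparable with $Ae^{\kappa w}\prod_i\ell_i(w)\,dw$. Here the $\ell_i\ge\log2$ are affine with constant slopes, and $w$ ranges over an interval of length at least $\log2$. If $\kappa\ne0$, the integral is comparable with the value at the end where $\kappa w$ is largest. If $\kappa=0$, it is comparable with the length times the value at the midpoint. Both expressions have the required form.

Now prepare the final $g_j,h_{ij}$ in $r$, and let the $r_i$ be the absolute values of all centres and end points. In (\ref{jump}) the segment $[r,r']$ lies in one piece, and $|\cdot-\theta|$ varies on it by a factor at most $3r'/r$. This proves (\ref{jump}). The $J+1$ intervals $(\varrho/2,10\varrho)$ are disjoint, which gives (\ref{good}). \qed

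The next proof uses iterated logarithmic derivatives, as in the theory of Hardy fields of finite rank, \cite{Ros}.

\begin{lemma}\label{int}
If $F\ge0$ is definable and $\eps>0$, there is a definable $G$ with $G(x)\le\int F(x,z)\,dz\le(1+\eps)G(x)$ for all $x$.
\end{lemma}

\textbf{Proof.} We may take $z\in\R$ and work on the set $F>0$. Write $\partial=\partial/\partial z$. Put $w_0=z$, $w_{j+1}=\log(F/|\partial w_j|)$ and $\Delta_j=w_{j+1}-w_j$, as long as these are defined. Then
\[
F\,dz=e^{w_{j+1}}|dw_j|,\qquad|\partial w_{j+1}|=e^{-\Delta_{j+1}}|\partial w_j|.
\]
By (T2), $F$ is a tame function of a tuple $\zeta(x,z)\in\R^N$ which lists $x$, $z$, and exponentials or logarithms of tame functions of earlier entries. By $C^1$ cell decomposition and the chain rule, tame functions of $\zeta$ are closed under $\partial$, off sets with finite fibres. Thus every $e^{\Delta_j}$, $j\ge1$, is a tame function of $\zeta$.

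By (T1), applied in each variable in turn, finitely many positive tame functions on $\R^N$ are piecewise comparable with monomials in $N$ functions. So, piecewise, a nontrivial linear combination of $\Delta_1,\dots,\Delta_{N+1}$ is bounded. Considering its first nonzero coefficient, we find a constant $A$ such that at every point
\[
|\Delta_j|\le A(1+|\Delta_{j+1}|)\quad\text{for some }1\le j\le N+1.
\]

Cut the line into boundedly many intervals with definable ends. On each of them, either some $w_i$, $i\ge1$, is constant, or the following hold: all the functions involved are $C^1$ and monotone, one index $j$ serves throughout, and $|\Delta_{j+1}|-1$ does not change sign. If $|\Delta_{j+1}|\le1$, write $F\,dz=e^{\Delta_{j+1}}|de^{w_{j+1}}|$. Otherwise the smaller of $|\partial w_j|$ and $|\partial w_{j+1}|$, say $|\partial w_i|$, satisfies
\[
|\partial w_i|\le2e^{-|\Delta_{j+1}|}|\partial\Delta_j|\le2e^{1-|\Delta_j|/A}|\partial\Delta_j|.
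\]
So $w_i$ oscillates by at most $4eA$, and we write $F\,dz=e^{w_i}|dw_{i-1}|$.

In all cases $F\,dz=e^{\phi}|d\psi|$, where $\phi,\psi$ are definable and monotone and $\phi$ has bounded oscillation. Subdivide so that $\phi$ oscillates by at most $\log(1+\eps)$, and let $G$ be the lower Stieltjes sum. \qed

A \emph{tame family of measures} is the image of $F(x,z)\,dz$, with $F\ge0$ tame, under a tame map. This class contains Dirac measures. It is closed under finite sums, multiplication by tame densities and integration over a parameter. We call $\mu$ a \emph{net measure} on a pseudometric space if, for a fixed $\eta\in(0,1)$ and all $t$,
\[
\mu(B(t,1))\ge1,\qquad\mu(B(t,\eta))\le1/\eta.
\]
All balls are closed.

\begin{lemma}\label{net}
Every tame family of totally bounded pseudometric spaces $A_x\subset\R^n$ carries a tame family of net measures, with $\eta$ independent of $x$.
\end{lemma}

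\textbf{Proof.} We use induction on $n$; the case $n=0$ is trivial. We may assume $A_x\subset(0,1)^n$. Let $L(t,r)$ be the length of the projection of $B(t,r)$ on the first axis. It is a tame function. By (\ref{good}) there is a finite set $\mathcal R\subset(0,1/2]$ such that every $t$ has $L(t,5r)\le CL(t,r)$ for some $r\in\mathcal R$. Put $r_0=\min\mathcal R$. Let $\mu_z$ be net measures on the slices $\{t_1=z\}$ for the distance divided by $r_0$.

The set $\Sigma$ of first coordinates of the points with $L(t,r_0)=0$ is finite, by total boundedness. Its cardinality is then bounded uniformly in $x$. Omitting terms with zero denominator, put
\[
\mu(ds)=\sum_{z\in\Sigma}\mu_z(ds)+\sum_{r\in\mathcal R}\int dz\,\frac{\mu_z(ds)}{L(s,3r)}.
\]
If $L(t,r_0)=0$, the first sum gives $\mu(B(t,1))\ge1$. Otherwise take the radius $r$ attached to $t$. Every slice meeting $B(t,r)$ gives mass at least $1$ to $B(t,2r)$, and on this ball $0<L(s,3r)\le L(t,5r)$. So $\mu(B(t,1))\ge1/C$.

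For small $\eta$ we have $\mu_z(B(t,\eta))\le C$, and this mass vanishes for $z$ outside a set of length $L(t,\eta)$. Since $L(s,3r)\ge L(t,\eta)$ on $B(t,\eta)$, we get $\mu(B(t,\eta))\le C$. A multiple of $\mu$ is the required measure. \qed

Apply this to $(T,ud)$. By Lemma \ref{order} the total mass is at most $Cu^C$, so the covering numbers of $(T,d)$ grow polynomially. Therefore $S(T,u)\le Cu^C$, and $X_0$ has a uniformly continuous version. Covering $T$ by balls of $d$-radius $x^{-2}$, and using Dudley's bound and concentration on each, we obtain
\begin{equation}\label{poly}
\Prob(\sup X_0>x)\le C(1+|x|)^C\Psi(x).
\end{equation}

\section{Extracting informative points.}

From now on, balls, separation and net measures refer to $\rho=ud$, and we call $u\ge1$ the level. Write $uX_0(t)=\langle\bv_t,\xi\rangle$, where $\xi$ is isonormal on a Hilbert space. Put $W(\bv)=\langle\bv,\xi\rangle-|\bv|^2/2$. For a weight $\pi:T\to(0,1]$ define
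\[
Z(A,u;\pi)=\E\sup_{t\in A}\pi(t)e^{W(\bv_t)},\qquad Z(A,u)=Z(A,u;1).
\]
The following lemma is a uniform variant of the theorem of Lifshits \cite{Lif}.

\begin{lemma}\label{lap}
Uniformly over weights with $\sup\pi=1$, the variable $M=\sup_T(X_0+u^{-1}\log\pi)$ satisfies $\Prob(M>u)=Z(T,u;\pi)\Psi(u)(1+o(1))$.
\end{lemma}

\textbf{Proof.} Write $\Prob(M>x)=\Psi(x-\omega(x))$. Then $\omega\ge0$, $\omega$ is convex by Ehrhard's inequality, and $\omega(x)\le Cx^{-1}\log x$ for large $x$ by (\ref{poly}). Hence $|\omega'(x)|\le Cx^{-2}\log x$. So the ratio $\Prob(M>x)/\Psi(x)\sim e^{x\omega(x)}$ is constant up to a factor $1+o(1)$ on $|x-u|\le\log u$.

The quantity $Z(T,u;\pi)=e^{-u^2/2}\E e^{uM}$ is the average of this ratio against the probability density $ue^{ux-u^2/2}\Psi(x)$. The ratio is at least $1$. By (\ref{poly}), the range $|x-u|>\log u$ contributes $o(1)$. \qed

Next we recall a comparison principle, compare \cite{Mou}.

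\begin{lemma}\label{comp}
For finitely many vectors $\bb_t$, the mean $\E\max_t\pi(t)e^{W(\bb_t)}$ does not decrease when the distances $|\bb_s-\bb_t|$ increase.
\end{lemma}

\textbf{Proof.} The function $F(x)=(\sum_te^{mx_t})^{1/m}$, $m\ge1$, satisfies $\sum_s\partial_{st}F=\partial_tF$, and $\partial_{st}F\le0$ for $s\ne t$. Take $x_t=\log\pi(t)+W(\bb_t)$ and interpolate linearly between the two Gram matrices. The derivative of $\E F$ is $-\frac14\sum_{s\ne t}\Delta_{st}\E\partial_{st}F\ge0$, where $\Delta_{st}$ is the increase of the squared distance. Let $m\to\infty$. \qed

Let $N$ be a finite separated set, and let $\Omega_t$ be the event that $\pi(s)e^{W(\bv_s)}$, $s\in N$, is maximal at $t$. By the Cameron--Martin formula,
\begin{gather}
Z(N,u;\pi)=\sum_{t\in N}\pi(t)q_t,\label{dec}\\
q_t=\Prob(\xi+\bv_t\in\Omega_t)=\Prob\Big(W(\bv_s-\bv_t)\le\log\frac{\pi(t)}{\pi(s)}\ \text{ for all }s\in N\Big).\nonumber
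\end{gather}
If $N$ is $u$-sparse and $\pi=1$, then $q_t\ge1/2$. Thus
\begin{equation}\label{low}
Z(A,u)\ge S(A,u)/2.
\end{equation}

\begin{lemma}\label{vis}
Let $N$ be $\delta$-separated and $\pi\ge e^{-Y}$ on $N$. For $l\ge1$, the set $D_l=\{t\in N:q_t\ge e^{-l^2}\}$ is $Clu$-sparse, with $C=C(\delta,Y)$. For every vector $\bc$ and $x\ge0$,
\begin{equation}\label{conv}
\#\{t\in D_l:|\bv_t-\bc|\le x\}\le\exp\big(x^2/2+C_l(1+x)\big).
\end{equation}
\end{lemma}

\textbf{Proof.} Let $t\in D_l$ and $r\ge\delta$. The maximum of $\langle\bv_s-\bv_t,\xi\rangle$ over $N\cap B(t,r)$ is at most $r^2/2+Y$ with probability at least $e^{-l^2}$. By concentration, its mean is at most $r^2/2+Y+2lr\le Clr^2$. By Sudakov's inequality, $D_l\cap B(t,r)$ is covered by $e^{Cl^2r^2}$ balls of radius $r/2$ centred in $D_l$. Iterating until the radius is less than $\delta$, we get $|D_l\cap B(t,r)|\le e^{2Cl^2r^2}$. Together with the separation, this gives sparseness.

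By the Neyman--Pearson lemma, $\Prob(\xi+\bc\in\Omega_t)\ge\Phi(\Phi^{-1}(q_t)-|\bv_t-\bc|)$. These probabilities sum to $1$, which gives (\ref{conv}). \qed

\begin{lemma}\label{chain}
Suppose that $S(A,xu)\le Kx^pg$ for some $g>0$ and all $x\ge1$. Let $\delta\le1$. The following hold with $C=C(K,p)$.

(a) If $N\subset A$ is $\delta$-separated and $|\bb_t-\bv_t|\le2\delta$ for $t\in N$, then
\[
Z(N,u;\pi)\le(1+C\sqrt\delta)\Big(\E\max_{t\in N}\pi(t)e^{W(\bb_t)}+\delta g\Big).
\]

(b) We have $Z(A,u)\le Cg$, and $Z(A,u;\pi)\le Z(N,u;\pi)+C\sqrt\delta\,g$ for some $\delta$-separated $N\subset A$.
\end{lemma}

\textbf{Proof.} (a) The set $N$ is $1$-separated at level $5u/\delta$. By (\ref{dec}) and Lemma \ref{vis},
\begin{equation}\label{sep}
Z(N,5u/\delta)\le\sum_{l\ge1}e^{-(l-1)^2}S(A,Clu/\delta)\le C\delta^{-p}g.
\end{equation}
Put $\bv'_t=\bb_t+(\bv_t-\bb_t)/\delta$. Then $\bv_t=(1-\delta)\bb_t+\delta\bv'_t$ and
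\[
W(\bv_t)\le(1-\delta)W(\bb_t)+\delta W(\bv'_t)+2\delta.
\]
Also $|\bv'_s-\bv'_t|\le\rho(s,t)+4\le5\rho(s,t)/\delta$ for $s\ne t$. Let $zg$ be the mean on the right of (a). H\"older's inequality, Lemma \ref{comp} and (\ref{sep}) give
\[
Z(N,u;\pi)/g\le z^{1-\delta}(C\delta^{-p})^{\delta}\le(z+\delta)(1+C\sqrt\delta).
\]

(b) It suffices to treat a finite separated subset of $A$. Put $\delta_j=2^{-j}\delta$, and call this subset $N_m$, where $m$ is so large that it is $\delta_m$-separated. Scan $N_j$ in order of decreasing weight, and select greedily a $\delta_{j-1}$-separated subset $N_{j-1}$. Every point of $N_j$ is within $2\delta_j$ of a point of $N_{j-1}$ of at least the same weight. Applying (a) for $j=m,\dots,1$, we get
\[
Z(N_m,u;\pi)\le(1+C\sqrt\delta)(Z(N_0,u;\pi)+\delta g).
\]
With $\delta=1$, Lemma \ref{comp} and (\ref{sep}) give $Z(A,u)\le Cg$. The second assertion then follows. \qed

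For a net measure $\mu$ on $A\subset T$, we measure how crowded a point is by
\[
\lambda(t)=\sup_{r\ge1}r^{-1}\sqrt{1+\log\mu(B(t,r))}\ge1.
\]

\begin{lemma}\label{lam}
(a) For $x\ge1$, we have $\mu\{\lambda\le x\}\le CS(A,Cxu)$, with $C=C(\eta)$.

(b) If $K,p\ge1$ and $D\subset A$ is $Ku$-sparse, then $\sum_{t\in D}\lambda(t)\le C_{K,p}\int\lambda^{-p}d\mu$.
\end{lemma}

\textbf{Proof.} (a) If $M=M(\eta)$ is large and $\lambda(t)\le x$, then
\[
\int e^{-M^2x^2\rho(s,t)^2/8}\mu(ds)\le2/\eta.
\]
Take a Poisson process of intensity $\eta\mu/8$ on $\{\lambda\le x\}$. By Markov's inequality, each of its points satisfies the inequality defining $Mxu$-sparseness with probability at least $1/2$. Keep these points.

(b) For $t\in D$, let the integer $r\ge1$ maximize $\log\mu(B(t,r))-K^2r^2$, and put $h=\log\mu(B(t,r))$. Then $h\ge K^2(r^2-1)$. For $s\in B(t,r)$ and $x\ge1$,
\[
\log\mu(B(s,x))\le h+K^2(r+x+1)^2\le C(1+h)x^2.
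\]
So $\lambda^2\le C(1+h)$ on $B(t,r)$, and
\[
\lambda(t)=\int_{B(t,r)}\lambda(t)e^{-h}\mu(ds)\le C\int\lambda(s)^{-p}e^{-K^2\rho(s,t)^2/2}\mu(ds).
\]
If $t_0\in D$ is nearest to $s$, then $\rho(t,t_0)\le2\rho(s,t)$. Hence the sum of the exponentials over $t\in D$ is at most $3/2$. \qed

\section{Exact asymptotic behavior.}

\subsection{Order of the probability.}

\textbf{Proof of Theorem \ref{main}(i).} Let $\mu_{u,y}$ be a tame family of net measures on $T_y$. By Lemma \ref{int} there are definable functions $\tilde\lambda\in[\lambda,2\lambda]$ and $m(u,y,x)\asymp\mu_{u,y}\{\tilde\lambda\le x\}$. Put
\[
S^*(u,y)=1+\sup\{m(u',y',x):u',x\ge1,\ u'x\le u,\ y'\le y\}.
\]
This function is definable and increasing. By Lemma \ref{lam}, for every $p\ge1$,
\begin{equation}\label{star}
S^*(u,y)\le CS(T_y,C_0u),\qquad S(T_y,u)\le C_p\sum_{j\ge0}2^{-jp}S^*(2^ju,y).
\end{equation}
Let $F(a,b)=\log S^*(e^a,e^{-b})$, so that $0\le F\le C(1+a)$. Let
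\[
\Delta(a,b)=F(a+1,b-1)-F(a,b)\ge0.
\]
By cell decomposition, for $q>0$ outside a finite set, $\Delta(a,qa)$ converges in $[0,\infty]$ as $a\to\infty$, locally uniformly in $q$, to a continuous definable limit. This limit cannot be infinite on an interval: summing $\Delta$ along a line $a+b={\rm const}$ would contradict $F\le C(1+a)$. So, for all but finitely many $q$, the function $\Delta$ is bounded for large $a$ in a cone around the ray $b=qa$.

Let $q=2/\beta$ be such a value and $y=u^{-q}$. Summing $\Delta$ gives
\[
S^*(xu,xy)\le Cx^{p}S^*(u/C_0,y)
\]
for $1\le x\le u^{\eps}$, with some $p,\eps>0$. For $x>u^\eps$ the same holds with a larger $p$, because $1\le S^*(u,\cdot)\le Cu^C$. Now (\ref{star}), used with $p+1$, gives (\ref{reg}). If $f\equiv0$, then (\ref{reg}) does not depend on $\beta$. \qed

\begin{proposition}\label{mono}
If $\beta$ is regular and $y=u^{-2/\beta}$, then $S(T_y,u)\asymp g(u)$ for some $g(u)=u^{a_0}\prod_{j=1}^k(\log_ju)^{a_j}$.
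\end{proposition}

\textbf{Proof.} By Lemma \ref{lam} and (\ref{reg}), for large $p$,
\[
S(T_y,u)\asymp I(u):=\int\lambda^{-p}\,d\mu_{u,y}.
\]
Call a function \emph{simple} if it is built from linear forms by linear combinations, $|\cdot|$ and $\log(1+|\cdot|)$. Simple functions are Lipschitz. Let $\mathcal I$ be the class of functions of $L\to\infty$ that are comparable with a finite sum of integrals
\[
\int_{|w|_\infty\le CL}e^{F(L,w)}\,dw,\qquad F\text{ simple}.
\]
We remove constraints by penalties. If $F$ is Lipschitz, $B-A\ge\log2$, and $M$ exceeds the Lipschitz constant by $1$, then
\begin{equation}\label{pen}
\int_A^Be^{F}dw\asymp\int_\R e^{F-M(A-w)_+-M(w-B)_+}\,dw.
\end{equation}
Bounded changes of $A$ and $B$ do not affect the order of the right side.

\emph{Step 1: $I(e^L)\in\mathcal I$.} Apply Lemma \ref{order} to $\mu_{u,y}(B(t,r))$. By (\ref{jump}), the supremum defining $\lambda$ may be restricted, up to a constant factor, to the radii $1$ and $\max(1,2r_i)$. Thus, piecewise, $\log\lambda$ differs by a bounded amount from a nonnegative simple function of the logarithms of finitely many positive tame functions.

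Write $I(u)$ as a Lebesgue integral in variables $z_i$. Prepare these functions and the density in the last variable. Then prepare the coefficients and the bounds $\phi,\psi$ in the preceding variable, and so on. Put $w_i=\log|z_i-\theta_i|$ and $L=\log u$. On each piece, all the logarithms become linear forms in $(L,w)$, up to bounded errors. So do the finite limits of integration for each $w_i$.

Apply (\ref{pen}) successively, starting from the last variable. This turns $I$ into a sum of integrals of $e^F$ over the whole space, with $F$ simple. Omitting the factor $\lambda^{-p}$ replaces $F$ by a homogeneous piecewise linear majorant. Its exponential is integrable, because $\mu_{u,y}$ is finite. Hence $F\le CL-|w|/C$, and we may restrict the integrals to cubes.

\emph{Step 2: each member of $\mathcal I$ is comparable with $e^{aL}I'(\log L)$ for some $I'\in\mathcal I$.} It suffices to treat one integral. For a subexpression $\phi$ of $F$, let $\phi^0$ be obtained by replacing all logarithms by zero. Then $|\phi-\phi^0|\le C\log L$. Let $a$ be the maximum of $F^0(1,\cdot)$ on the cube. The integral is at least $e^{aL}L^{-C}$.

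Split the cone $|w|_\infty\le CL$ into simplicial cones on which every $\phi^0$ is linear and does not change sign. On such a cone use coordinates $x_i\ge0$ with $\sum x_i=L$. Then $F^0=aL-\sum c_ix_i$ with $c_i\ge0$. Split further according to the largest coordinate, say $x_0$, and according to the set $J=\{i:x_i>K\log L\}$. For large $K$ we may discard the parts where $c_i>0$ for some $i\in J$.

Put $L'=\log L$, put $w'_i=\log x_i$ for $i\in J\setminus\{0\}$, and put $w'_i=x_i$ for $i\notin J$. Note that $\log x_0=L'+O(1)$. We claim that every $\phi$ is the sum of the part of $\phi^0$ involving $(x_i)_{i\in J}$, a simple function of $(L',w')$, and a bounded error. This follows by induction on $\phi$. Indeed, the coefficients of $\phi^0$ have one sign. If the part involving $J$ is nonzero and $K$ is large, then $\phi$ has this sign, and $|\phi|$ is comparable with the largest $x_i$, $i\in J$, occurring in $\phi^0$. So $|\phi|$ and $\log(1+|\phi|)$ have the claimed form. If this part is zero, there is nothing to check.

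Thus $F-aL$ is simple in $(L',w')$ up to a bounded error, and so is the logarithm of the Jacobian. Up to bounded changes of the end points, the new variables range over $[0,KL']$ or $[\log L',L']$. Using (\ref{pen}) again completes the step.

\emph{Step 3.} The logarithm of a member of $\mathcal I$ is $O(L)$. Iterating Step 2, we find $a_0,a_1,\dots$ such that for every $k$,
\[
\log I(u)=a_0\log u+\dots+a_{k-1}\log_ku+O(\log_{k+1}u).
\]
By Lemma \ref{int}, $I$ is comparable with a definable function. By (T3), the remainder is bounded for large $k$. \qed

\subsection{Orthogonal pairs.}

We now come to the main geometric fact. A random pair of nearby points can be made almost uncorrelated at a small cost in conditional entropy. This is a quantitative relative of the one-basedness results of \cite{CH}. The proof uses the duality between entropy inequalities and hypercontractivity, \cite{CC}, and a trace argument in the spirit of \cite{ABS}.

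For a finitely supported law $Q$ of a pair $(s,t)\in T^2$, let $Q_1,Q_2$ be its marginals. Let $\bc_1,\bc_2$ be the means of $\bv_s,\bv_t$, and put $V_1=\E_Q|\bv_s-\bc_1|^2$, $V_2=\E_Q|\bv_t-\bc_2|^2$. Given a reference law $P$, put
\begin{align*}
\mathcal D(Q)&=\E_Q\log\frac{Q(s|t)}{P(s|t)}+\E_Q\log\frac{Q(t|s)}{P(t|s)}\\
&=2\KL(Q\|P)-\KL(Q_1\|P_1)-\KL(Q_2\|P_2),
\end{align*}
where $\KL$ is the relative entropy. Both means in the first line are nonnegative.

\begin{lemma}\label{orth}
Fix $K$. Let $P$ be a finitely supported law on $T^2$, and let $\Gamma$ be a part of its support with $P(\Gamma)\ge r^{-K}$. Suppose that for every $(s,t)\in\Gamma$ we have $\rho(s,t)\le r$, and each ball $B(t,x)$, $x\ge r$, contains at most $e^{Kx^2}$ points occurring in $\Gamma$. Then there is a law $Q$ on $\Gamma$, all of whose points lie in a ball of radius $Cr$, such that
\[
\mathcal D(Q)=o(r^2),\qquad V_1+V_2\le r^2+o(r^2)
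\]
as $r\to\infty$, uniformly in $u$, $P$ and $\Gamma$.
\end{lemma}

\textbf{Proof.} \emph{Localization.} Let $\mu$ belong to a tame family of net measures on $T$. By (\ref{good}) there is $\varrho\in[r,Cr]$ such that $\mu(B(t,5\varrho))\le C\mu(B(t,\varrho))$ on a part of $\Gamma$ of probability at least $r^{-K}/C$. Let $\nu(dz)=\mu(dz)/\mu(B(z,4\varrho))$. Every ball of radius $2\varrho$ has $\nu$-measure at most $1$, while $\nu(B(t,\varrho))\ge1/C$ on the chosen part. Integrating over $z$ against $\nu$, we find a ball $B=B(z,2\varrho)$ such that $\Gamma'=\Gamma\cap B^2$ satisfies
\[
P(\Gamma')\ge\frac{P_1(B)+P_2(B)}{Cr^K}>0.
\]
It follows that $\mathcal D(P(\cdot|\Gamma'))\le2\log(Cr^K)$. Also $|\Gamma'|\le e^L$ with $L=Cr^2$. Put $\be_s=(\bv_s-\bv_z)/(2\varrho)$, so that $|\be_s|\le1$ on $B$.

\emph{A variational problem.} Fix $\kappa\in(0,1)$. Let $Q$ minimize
\[
\mathcal D(Q)+\kappa H(Q)+\kappa L\,\E_Q|\be_s-\E_Q\be_s|^2
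\]
over laws on $\Gamma'$, where $H$ is the Shannon entropy. Then $\mathcal D(Q)\le2\kappa L+O(\log r)$. At $Q'\ll Q$, the functional equals a linear function of $Q'$ plus
\begin{multline}\label{var}
(2-\kappa)\KL(Q'\|Q)-\KL(Q'_1\|Q_1)-\KL(Q'_2\|Q_2)\\
-\kappa L|\E_{Q'}\be_s-\E_Q\be_s|^2.
\end{multline}
This expression vanishes to second order at $Q$, which is an interior point of the simplex $\{Q'\ll Q\}$. So the linear function is constant there, and (\ref{var}) is nonnegative. We draw two consequences.

\emph{A trace bound.} Let $p=2-\kappa$ and $\phi,\psi\ge0$. Take $Q'$ proportional to $\phi(s)\psi(t)Q$. Then (\ref{var}) and the Gibbs variational principle give
\[
\log\E_Q\phi(s)\psi(t)=\E_{Q'}\log(\phi\psi)-\KL(Q'\|Q)\le\log\|\phi\|_p+\log\|\psi\|_p.
\]
Thus the operator $\Pi\phi=\E_Q(\phi(s)|t)$ and its adjoint are contractions from $L^p$ to $L^{p/(p-1)}$. They are also contractions on $L^1$. By interpolation, each of them improves any exponent $q\le p$, dividing $1-1/q$ by $1-\kappa$. So for $\mathcal A=\Pi^*\Pi$, the power $\mathcal A^m$ is a contraction from $L^q$ to $L^2$, for some $q\le2$ with $1-1/q\le(1-\kappa)^{2m}$. Consequently,
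\begin{equation}\label{trace}
\tr\mathcal A^{2m}=\sum_s\frac{\|\mathcal A^m1_{\{s\}}\|_2^2}{Q_1(s)}\le\sum_sQ_1(s)^{2/q-1}\le\exp\big(2(1-\kappa)^{2m}L\big).
\end{equation}

\emph{A partition.} Apply (T4) with $\eta=e^{-\kappa^2L}$ to the functions $\langle\be_s,\be_\cdot\rangle$ in $L^2(Q_1)$. For all $u,z,\varrho$ they belong to one tame family. Let $\bar\be_s$ be the conditional mean of $\be_s$ given the class of $s$, and put $\tilde\be_s=\be_s-\bar\be_s$. Use (\ref{var}) for $Q$ conditioned on a class, and average over the classes. We obtain
\[
\E_Q|\bar\be_s-\E_Q\be_s|^2\le\frac{2\log(C\eta^{-C})}{\kappa L}\le C\kappa+o(1).
\]
For each $s$, the function $\langle\tilde\be_s,\be_\cdot\rangle$ has norm at most $\eta$, and $\langle\tilde\be_s,\tilde\be_\cdot\rangle$ is an orthogonal projection of it. So the positive operator $\mathcal G$ on $L^2(Q_1)$ with kernel $\langle\tilde\be_s,\tilde\be_{s'}\rangle$ has norm at most $\eta$. Its trace is at most $1$. Since $\mathcal A\le\kappa+\kappa^{-2m}\mathcal A^{2m}$,
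\[
\E_Q|\E_Q(\tilde\be_s|t)|^2=\tr(\mathcal A\mathcal G)\le\kappa+\kappa^{-2m}\eta\tr\mathcal A^{2m}.
\]
By (\ref{trace}) this is $\kappa+o(1)$, if $m$ is fixed with $2(1-\kappa)^{2m}<\kappa^2$.

Combining the two estimates, $|\E_Q\langle\be_s-\E_Q\be_s,\be_t\rangle|\le C\sqrt\kappa+o(1)$. Hence
\[
V_1+V_2\le\E_Q\rho(s,t)^2+2\E_Q\langle\bv_s-\bc_1,\bv_t-\bc_2\rangle\le(1+C\sqrt\kappa+o(1))r^2.
\]
Let $\kappa\to0$ slowly with $r$. \qed

\begin{remark}\label{count}\rm
Suppose in addition that $P(t|s)\le e^{-h}$ on $\Gamma$. For $A\subset\operatorname{supp}Q_2$, compare $Q$ with $Q_1(s)P(t|s)$ on the event $\Gamma\cap\{t\in A\}$. The data processing inequality gives
\[
Q_2(A)(h-\log|A|)\le\mathcal D(Q)+\log2.
\]
So $\log|A|\ge h-o(r^2)$ whenever $Q_2(A)$ is bounded away from zero. Fix $\tau>0$. By Markov's inequality, this applies to the part of the support in each of the following balls:

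(a) the ball with centre $\bc_2$ and squared radius $V_2+\tau r^2$;

(b) some ball with centre in the support and squared radius $2V_2+\tau r^2$.

For (b), use two independent copies of $t$. The same holds with $s$ and $t$ exchanged.
\end{remark}

\subsection{The critical density.}

Below the critical density, a typical point has no distant competitors.

\begin{lemma}\label{sub}
Fix $\gamma\in(0,1)$ and $C_0$. Let $N\subset T$ be $1$-separated, with
\[
|N\cap B(t,x)|\le C_0e^{(1-\gamma)x^2/4},\qquad t\in N,\ x>0.
\]
If $r$ is large enough, independently of $u$ and $N$, then all but at most $r^{-2}|N|$ points $t\in N$ satisfy
\begin{equation}\label{width}
\E\max_{s\in N\cap B(t,r)}\langle\bv_s-\bv_t,\xi\rangle\le(1-\gamma/4)r^2/2.
\end{equation}
\end{lemma}

\textbf{Proof.} Suppose this fails along a sequence $r\to\infty$. Define $P$ by taking $t$ uniform among the violating points, independently of $\xi$, and letting $s$ be the maximizer in (\ref{width}). Each of the events $P_1(s)\ge1/(4|N|)$ and $P(s|t)\ge e^{-r^2}$ has probability at least $3/4$. On the first one, $P(t|s)\le4r^2P(s|t)$. So there are $h\in[0,r^2]$ and $\Gamma$ with $P(\Gamma)\ge r^{-3}$, on which
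\[
P(s|t)\ge e^{-h-1},\qquad P(t|s)\le4r^2e^{-h}.
\]
Take $Q$ from Lemma \ref{orth}. Remark \ref{count}(b) and the growth assumption give $h\le(1-\gamma)V_2/2+o(r^2)$.

Now sample $(s,t)$ from $Q$, and then sample $\xi$ conditioned on $s$ being the maximizer for $t$. Given $t$, the law of $\xi$ has relative entropy $\KL(Q(\cdot|t)\|P(\cdot|t))$ with respect to the Gaussian law. The average of this entropy is $o(r^2)$. By concentration, a change of law with relative entropy $e$ moves the mean of an $\ell$-Lipschitz function by at most $\ell\sqrt{2e}$. Apply this to the maximum in (\ref{width}) and to $\langle\bv_t-\bc_1,\xi\rangle$. We get
\[
\E\langle\bv_s-\bc_1,\xi\rangle\ge(1-\gamma/4)r^2/2-o(r^2).
\]
Given $(s,t)$, the relative entropy is at most $h+1$. So the same mean is at most
\[
\sqrt{2(h+1)V_1}\le\sqrt{(1-\gamma)V_1V_2}+o(r^2)\le(1-\gamma/2)r^2/2+o(r^2).
\]
This is a contradiction. \qed

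\subsection{General case.}

\textbf{Proof of Theorem \ref{main}(ii).} Let $y=u^{-2/\beta}$, and let $g=g(u)$ be given by Proposition \ref{mono}. Put
\[
\pi=\pi_u=\exp(-cu^2f^\beta),\qquad Z_c(u)=Z(T,u;\pi_u).
\]
By (\ref{reg}) and Lemma \ref{chain}, $Z(T_{xy},u)\le Cx^pg$ for $x\ge1$. Summing over the layers $j\le u^2f^\beta\le j+1$, and using (\ref{low}), we get $Z_c(u)\asymp g(u)$. We shall prove that $Z_c/g$ converges.

Fix $\eps\in(0,1)$. The parameters below are chosen in the order in which they appear, and independently of $u$. Constants $C$ may depend on the parameters already chosen. The constants in $O(\eps)$ do not.

\textbf{Step 1. Visible points.} By the same summation, for large $Y$ the complement of $A=\{u^2f^\beta\le Y\}$ contributes at most $\eps g$. Choose $\delta\le\eps$ so small that the errors in Lemma \ref{chain} for the set $A$ are at most $\eps g$, at all levels in $[u,2u]$. Take the $\delta$-separated set from part (b) of that lemma. By Lemma \ref{vis} and (\ref{reg}), $|D_l|\le Cl^pg$. So for $D=D_l$ with $l$ large,
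\begin{equation}\label{s1}
Z_c(u)\le\sum_{t\in D}\pi(t)q_t+3\eps g.
\end{equation}

Let $\mu=\mu_u$ be a tame family of net measures on $A$ for the pseudometric
\[
\rho^*(s,t)=\delta^{-1}\max\big(\rho(s,t),\,u^2|f(s)^\beta-f(t)^\beta|\big).
\]
Since $u^2f^\beta\le Y$, these are also net measures for $\rho$, with another $\eta$. Lemma \ref{lam} and (\ref{reg}) give $\mu\{\lambda\le x\}\le Cx^pg$ and $\sum_D\lambda\le Cg$. Choose $K$ such that at most $\eps g$ points of $D$ have $\lambda>K$. By Lemma \ref{int} there is a set $G_0$, definable in $u$, with
\[
\{\lambda\le K\}\subset G_0\subset\{\lambda\le2K\}.
\]
Write $B^{(1)}$ for the $1$-neighbourhood in $A$ of a set $B$. A $3$-separated subset of $B$ has at most $\mu(B^{(1)})$ points. Since $\lambda\le4K$ on $G_0^{(1)}$, we have $\mu(G_0^{(1)})\le Cg$.

\textbf{Step 2. Removing dense clusters.} Let $\gamma\le\min(1/40,\eps/Y)$ be the reciprocal of an integer. For real $r\ge1$ and $1\le j\le1/\gamma$, put
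\[
\varrho_j^2=j\gamma r^2,\qquad h_j=\varrho_j^2/4+\gamma r^2.
\]
Starting from $G_0(r)=G_0$, define
\[
G_j(r)=\{t\in G_{j-1}(r):n_j(u,r,t)\le e^{h_j}\}.
\]
Here $n_j$ is a definable function within a factor $2$ of $\mu\big((G_{j-1}(r)\cap B(t,\varrho_j))^{(1)}\big)$, given by Lemma \ref{int}. We claim that for all large $r$, uniformly in large $u$,
\begin{equation}\label{peel}
|D\cap G_{j-1}(r)\setminus G_j(r)|\le r^{-3}g.
\end{equation}

Suppose this fails along a sequence $r\to\infty$. Let $N$ be a maximal $3$-separated subset of $G_{j-1}(r)$. Then $|N|\le Cg$, and balls of radius $4$ around its points have bounded $\mu$-measure. So every point $t$ counted in (\ref{peel}) has at least $e^{h_j}/C$ points of $N$ within distance $\varrho_j+3$. Define $P$ by taking $t$ uniform among the points counted, and $s$ uniform among these neighbours. The event $\Gamma=\{P_1(s)\ge1/(2|N|)\}$ has probability at least $1/2$. On it, both $P(s|t)$ and $P(t|s)$ are at most $Cr^3e^{-h_j}$.

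Lemma \ref{orth} applies with radius $\varrho_j+3$, because $D$ is $Cu$-sparse and $\lambda\le2K$ on $N$. Remark \ref{count}(a) and (\ref{conv}) give $V_2\ge2h_j-o(r^2)$. Therefore
\[
2V_1\le2\varrho_j^2-4h_j+o(r^2)=\varrho_j^2-4\gamma r^2+o(r^2).
\]
This forces $j\ge4$. By Remark \ref{count}(b), some ball $B(s_0,\varrho_{j-1})$ with $s_0\in N$ contains at least $e^{h_j-o(r^2)}$ points of $N$. But $s_0\in G_{j-1}(r)$, so this ball contains at most $2e^{h_{j-1}}$ such points. This contradiction proves (\ref{peel}).

For a large $r_0$, define
\[
G=\big\{t\in G_0:\operatorname{Leb}\{r\ge r_0:t\notin G_{1/\gamma}(r)\}\le1\big\}.
\]
This set is definable in $u$. Integrating (\ref{peel}), we get $|D\cap G_0\setminus G|\le\eps g$. The numbers $q_t$ increase when points are removed, so (\ref{s1}) gives
\begin{equation}\label{s2}
Z_c(u)\le Z(D\cap G,u;\pi)+5\eps g.
\end{equation}

From now on $N$ is a maximal $3$-separated subset of $G$, so $|N|\le Cg$. Let $t\in N$ and $x\ge r_0$. By averaging, for some $r\in[x,x+4]$ the set $G_{1/\gamma}(r)$ contains $t$ and at least half of $N\cap B(t,x)$. Hence
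\begin{equation}\label{growth}
|N\cap B(t,x)|\le Ce^{(1/4+2\gamma)x^2}.
\end{equation}
By monotonicity, this also holds for $x<r_0$.

\textbf{Step 3. Raising the level.} Put $u'=(1+10\gamma)u$. In Steps 3--5, $\rho$, the balls and the vectors $\bv_t$ refer to the level $u'$. We keep $\pi$, $\rho^*$, $\mu$ and the sets constructed above. By (\ref{growth}), $N$ now satisfies the assumption of Lemma \ref{sub}.

Let $G^+$ be the union of the unit $\rho^*$-balls centred in $G$. Then $\mu(G^+)\le Cg$. Assign to each $t\in G^+$, measurably, a point $\hat t\in N$ with $\rho(t,\hat t)\le5$. The fibres of this map have bounded $\mu$-measure. For $m\ge20/\gamma$, put
\[
\zeta_t=\pi(t)e^{W(\bv_t)},\qquad\widehat Z(u)=\E\Big(\int_{G^+}\zeta_t^m\,\mu(dt)\Big)^{1/m}.
\]
By H\"older's inequality, $\widehat Z\le Z(A,u';\pi)^{1-1/m}\mu(G^+)^{1/m}$. Also $\pi_u\le e^{30c\gamma Y}\pi_{u'}$ on $A$. So we can fix $m$ such that $\widehat Z(u)\le Z_c(u')+O(\eps)g$.

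For $t\in D\cap G$, let $\bb_t$ be the $\mu$-average of $\bv_s$ over the unit $\rho^*$-ball around $t$. Then $|\bb_t-\bv_t|\le2\delta$. This ball has measure at least $1$, so Jensen's inequality gives
\[
\Big(\int_{G^+}\zeta^md\mu\Big)^{1/m}\ge e^{-c\delta-2\delta^2}\pi(t)e^{W(\bb_t)}.
\]
Combining this with (\ref{s2}), Lemma \ref{comp} and Lemma \ref{chain}(a), we obtain
\begin{equation}\label{sand}
Z_c(u)-O(\eps)g\le\widehat Z(u)\le Z_c(u')+O(\eps)g.
\end{equation}

\textbf{Step 4. Localization.} A change of measure, as in \cite{DY}, gives
\[
\widehat Z=\int_{G^+}\pi(t)\,\E J_t^{1/m-1}\mu(dt),
\]
where
\[
J_t=\int_{G^+}\chi_{st}\,\mu(ds),\qquad\chi_{st}=\Big(\frac{\pi(s)}{\pi(t)}\Big)^me^{mW(\bv_s-\bv_t)}.
\]
By Jensen's inequality, $\E J_t^{-1}\le C/\mu(G^+\cap B(t,10))$. The integral of this bound over $G^+$ is at most $C|N|\le Cg$. Let $\phi(x)=\max(x,\kappa)^{1/m-1}$. We have $0\le x^{1/m-1}-\phi(x)\le\kappa^{1/m}/x$. So, for small $\kappa$, replacing $J_t^{1/m-1}$ by $\phi(J_t)$ costs at most $\eps g$. The function $\phi$ is bounded and Lipschitz.

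Let $R$ be a large integer. By Lemma \ref{sub}, outside a set of $t$ of measure $Cg/R$, the point $\hat t$ satisfies (\ref{width}) for all integers $r\ge R$. Take such a point $t$ and an integer $r>R$, and let
\[
\Sigma_r=\{s\in G^+:r-1<\rho(s,t)\le r\}.
\]
By (\ref{width}) at radius $r+10$ and by concentration, with probability at least $1-e^{-r^2/C}$,
\[
\langle\bv_{\hat s}-\bv_{\hat t},\xi\rangle-\rho(s,t)^2/2\le-\gamma r^2/10\quad\text{for all }s\in\Sigma_r.
\]
The integral
\[
\int_{\Sigma_r}\exp\big(m\langle\bv_s-\bv_{\hat s}-\bv_t+\bv_{\hat t},\xi\rangle\big)\mu(ds)
\]
has mean at most $C\mu(\Sigma_r)\le Ce^{r^2/2}$. So it is at most $e^{r^2}$ with probability at least $1-Ce^{-r^2/2}$. Since $m\gamma\ge20$, on these two events $\Sigma_r$ contributes at most $Ce^{-r^2}$ to $J_t$.

Now sum over $r>R$. For large $R$, at a further cost of $\eps g$, we may replace $J_t$ by the integral $J'_t$ of $\chi_{st}$ over $G^+\cap B(t,R)$.

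\textbf{Step 5. A definable approximation.} The mass $M(t)=\mu(G^+\cap B(t,R))$ is bounded, and so is $\E\chi_{st}^2$ for $\rho(s,t)\le R$. Let $s_1,\dots,s_\ell$ be independent samples from the normalized restriction of $\mu$ to $G^+\cap B(t,R)$. Then $M(t)\ell^{-1}\sum_i\chi_{s_it}$ is within $C\ell^{-1/2}$ of $J'_t$ in $L^2$. Fix $\ell$ large.

For fixed $s_1,\dots,s_\ell$, the mean $\E\phi(M(t)\ell^{-1}\sum_i\chi_{s_it})$ is a positive continuous function of $M(t)$, of the ratios $\pi(s_i)/\pi(t)$, and of the Gram matrix of the vectors $\bv_{s_i}-\bv_t$. These arguments range over a fixed compact set, on which we approximate the function uniformly by a positive polynomial. Then we replace $M(t)$, both in this polynomial and in the normalization $M(t)^{-\ell}$, by a definable function with small enough relative error.

What remains is the integral over $(t,s_1,\dots,s_\ell)$ of a nonnegative definable function against a tame family of measures. Since $\mu(G^+)\le Cg$, Lemma \ref{int} gives a definable function $g_\eps$ with
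\begin{equation}\label{def}
|\widehat Z(u)-g_\eps(u)|\le O(\eps)g(u).
\end{equation}

\textbf{Step 6. Passing to the limit.} The definable function $g_\eps/g$ has a limit, and $g(u')/g(u)\to(1+10\gamma)^{a_0}=1+O(\eps)$. By (\ref{sand}) and (\ref{def}), the upper and lower limits of $Z_c/g$ differ by $O(\eps)$. Hence
\[
Z_c(u)/g(u)\to C(c)\in(0,\infty).
\]
This holds for every $c>0$. The function $C(c)$ is convex, since $Z_c(u)$ is convex in $c$. So it is continuous.

Finally, $\sigma X_0>u$ means $X_0+u^{-1}\log\pi^*>u$, where $\pi^*=\exp(-u^2(1/\sigma-1))$. Let $0<c_-<c<c_+$. By Condition \ref{C2}, $c_-f^\beta\le1/\sigma-1\le c_+f^\beta$ on some fixed set $T_{y_0}$. Outside this set $\pi^*\le e^{-u^2/C}$, while $Z(T,u)\le Cu^C$. Thus
\[
Z_{c_+}(u)-o(1)\le Z(T,u;\pi^*)\le Z_{c_-}(u)+o(1).
\]
Lemma \ref{lap} and the continuity of $C(c)$ give (\ref{asym}). \qed

\subsection{Fields with iterated logarithms.}

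\textbf{Proof of Theorem \ref{ex}.} Put $q_{k+1}=0$ and $q_j=q_{j+1}+3+2b_j$. Let $U_1,\dots,U_k$ be independent stationary Gaussian processes with zero mean and covariance $(1-|t|)_+$, and let $\xi_0$ be an independent standard Gaussian variable. Define
\[
X_0(h,t)=\frac{\xi_0+\sum_{j=1}^kh_jU_j(t_j)}{(1+\sum_{j=1}^kh_j^2)^{1/2}}
\]
on the set $1=h_0\ge h_1\ge\dots\ge h_k>0$, $0\le t_j\le(h_{j-1}/h_j)^{q_j}$. Then
\[
d^2\asymp\sum_j\big((h_j-h'_j)^2+h_jh'_j\min(1,|t_j-t'_j|)\big),
\]
and Condition \ref{C1} holds. Put $x_j=uh_j$, and let $\mu=\prod_jx_j^2\,dx_j\,dt_j$ on $\{x_k\ge1/2\}$.

Balls of bounded radius have bounded measure. Every point is at bounded distance from a point with $x_k\ge1$. At such a point we may replace each $x_j$ by $x_j\prod_{i\le j}(1-\eps_i)$ with $0\le\eps_i\le1/(2kx_i)$, and move each $t_j$ over an interval of length $x_j^{-2}$. This stays in the parameter set, at bounded distance, and covers measure at least $1/C$. So a multiple of $\mu$ is a net measure at level $u/C$.

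We claim that
\[
\lambda\asymp1+\max_jx_j^{-1}\sqrt{\log(2x_{j-1})}.
\]
For the lower bound, let $t_j$ run over its whole range. This shows that the ball of radius $Cx_j$ has measure at least $(x_{j-1}/x_j)^{q_j}/C$. For the upper bound, consider a ball of radius $r\ge1$, and let $j$ be the first index with $x_j\le Cr$. Each earlier pair of coordinates contributes a factor $Cr^3$ to its measure. The remaining ones, if any, contribute at most a power of $x_{j-1}+Cr$.

Therefore, for large $p$,
\[
\int\lambda^{-p}d\mu\asymp u^{q_1}\int\lambda^{-p}\prod_jx_j^{-1-2b_j}dx_j\asymp u^{q_1}\prod_{j=1}^k(\log_ju)^{-b_j}.
\]
The lower bound comes from the region $x_j\asymp\sqrt{\log_ju}$. For the upper bound, use
\[
\lambda^{-p}\le C\prod_j\min\big(1,x_j/\sqrt{\log(2x_{j-1})}\big)^{p/k}
\]
and integrate over $x_k,\dots,x_1$ in turn. By Lemma \ref{lam} and (\ref{reg}), this is the order of $S(T,u)$. Theorem \ref{main} completes the proof. \qed

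\begin{remark}\label{exc}\rm
Take $k=1$, $f=h_1$ and $\beta=2$ in this example. For a large constant $K$, the points with $h_1=K\sqrt{\log u}/u$ and integer $t_1$ form a $u$-sparse set. Hence $Z_c(u)\ge u^{q_1-cK^2-o(1)}$.

On the other hand, Dudley's bound and concentration, applied to $\bv_t$ minus its limit at $h_1=0$, give
\[
Z(\{uh_1\le x\},u)\le\exp\big(Cx\sqrt{\log u}+x^2/2\big),\qquad x\ge1.
\]
Summing over layers, $Z_c(u)\le u^{C/c+o(1)}$ for $c\ge1$. Thus the power of $u$ depends on $c$, and $\beta=2$ is not regular. In the classical transition case, $c$ affects only the constant.
\end{remark}

\section{Conclusion. Summary of the results.}

Under Condition \ref{C1}, a unit variance field always has the exact asymptotics (\ref{asym}). Under Conditions \ref{C1} and \ref{C2}, the same holds for all but finitely many $\beta$. No assumption is needed on the local structure of the correlation or on the smoothness of the set of maximal variance.

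For a given field, it remains

1) to estimate the sparse numbers $S(T_y,u)$ up to constants, for instance by Lemma \ref{lam};

2) to check (\ref{reg}), if the variance is not constant;

3) to read off the exponents $a_0,\dots,a_k$.

Theorem \ref{main} then guarantees that the constant exists. The exact asymptotics for the exceptional values of $\beta$ remains open in general.

\end{document}
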